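# NEAREST NEIGHBOR DENSITY ESTIMATION BY ELLIPSOIDS OF LEAST VOLUME

Claude

*Autonomous unpublished manuscript*

**0. Summary.** We study the nearest neighbor density estimator that uses, at each point, the centered ellipsoid of least volume containing $k$ of the $n$ observations, with $d\ge2$ variables and $k/n\to0$. For continuous densities that decay at least like a power we find its limit, which is governed by averages of the density over flat ellipsoids of every size. The estimator is consistent exactly when $k/\log n\to\infty$ and none of these averages exceeds the density at the point. It therefore fails wherever the density is saddle-shaped; for standard normal data it succeeds only on the closed unit ball. Where the averages fall strictly below the density and the Hessian is negative definite, we find the error for every order of $k$ above $\log n$. At such points the bias from selecting a shape opposes the bias from smoothing. With a suitable $k$, depending on the density, the asymptotic mean squared error is smaller than that of the best nonrandom shrinking ellipsoid, by a factor of at least $\pi^2/8$ in every dimension and at least $(\frac12-o(1))d^2\log d$ in high dimensions. At the same points a $k$ of the right order can be found without a pilot estimate, by waiting until two halves of the sample select similar shapes. Finally, if $k\to\infty$ and the ratio of the axes is capped, the estimator is consistent almost everywhere for all densities if and only if the cap stays bounded.

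*Key words and phrases.* Balloon estimators, nearest neighbor estimators, affine equivariance, Gaussian fields, Nikodym sets.

**1. Introduction.** Take a random sample of size $n$ from a density $f$ on $\mathbb R^d$, $d\ge2$. The estimator of Loftsgaarden and Quesenberry (1965) divides $k/n$ by the volume of the smallest ball about $y$ that holds $k$ observations. Terrell and Scott (1992, Section 5) replaced the ball by an ellipsoid of fixed shape. They remarked that the shape could be set free as well, but did not take this up.

Their analysis of balloon estimators, whose window depends on the point of estimation, makes the remark tempting. Let $S$ be the Hessian of $f$ at $y$. If $S$ is definite, the best window is shaped like a contour of $z^TSz$, and the error involves $S$ only through its determinant. If $S$ has eigenvalues of both signs, a suitable shape removes the leading bias. Both prescriptions require $S$. The nearest neighbor principle has a prescription of its own, which requires only the data: take the smallest ellipsoid. For $k\ge d$, let $v_k(y)$ be the least volume of a closed ellipsoid centered at $y$ that contains $k$ observations, and put

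$$\hat f_k(y)=\frac{k}{n\,v_k(y)}. \tag{1.1}$$

The minimum is almost surely attained and positive. We shall call (1.1) the *least volume estimator*. It is exactly equivariant under affine changes of variables. What does it estimate, and does it deliver the gains promised for a free shape?

The answer reverses the picture for nonrandom windows. At saddle-shaped points, where the most was promised, the estimator is inconsistent (Section 2). At concave points no shrinking nonrandom window can cancel the bias. Yet there, under a global condition, the selected window can do so, and the stability of its shape shows what order of $k$ to use (Section 3). Limiting the eccentricity repairs the inconsistency, but an unbounded limit is defeated by a rough density (Section 4).

Optimal nonrandom shapes were also studied by Fukunaga and Hostetler (1973). Hall, Huber, Owen and Coventry (1994) showed that at points of definite curvature the best nonrandom region is an ellipsoid, and the best nonnegative kernel is the Epanechnikov kernel on an ellipsoid; these are our benchmarks. Other invariant notions of neighbor are due to Devroye and Krzyżak (2002), for rescaling of the axes, and to Biau, Devroye, Dujmović and Krzyżak (2012), for affine maps. Ellipsoids of least volume are familiar in robust estimation (Rousseeuw, 1985; Davies, 1992) and as generalized quantiles (Einmahl and Mason, 1992). In that theory they hold a fixed fraction of the sample, which keeps their shapes from degenerating. We have found no earlier analysis of (1.1) with $k/n\to0$.

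Several of our tools are borrowed. The threshold $\log n$ is of the type found by Erdős and Rényi (1970), the counting and second moment arguments are customary for scan statistics, and the passage to a Gaussian field with drift follows the pattern of Kim and Pollard (1990).

Let $B$ be the closed unit ball, $V_d$ its volume, and $\|\cdot\|$ the operator norm. Every ellipsoid centered at $y$ may be written uniquely as $y+hAB$, where $h>0$ and $A$ belongs to the group $\mathcal T$ of lower triangular matrices with positive diagonal and determinant one. We call $A$ its *shape*.

**2. The Limit of the Estimator.** An ellipsoid of small volume need not be small; it may be long and thin. Let $U$ be uniform on $B$, and for any $d\times d$ matrix $H$ put

$$\bar f(H)=Ef(y+HU),\qquad f^*(y)=\sup_{\det H=0}\bar f(H). \tag{2.1}$$

Thus $f^*(y)$ is the greatest average of $f$ over a flat ellipsoid centered at $y$. In Sections 2 and 3 we assume that

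$$f\text{ is continuous, and } f(x)\le C(1+|x|)^{-\eta}\text{ for some }C,\eta>0. \tag{2.2}$$

Then $f^*(y)\ge f(y)$ and $f^*(y)>0$. Write $J(\theta)=\log\theta-1+1/\theta$.

**Theorem 1.** *Assume (2.2). Let $k/n\to0$ and $k/\log n\to\ell\in[0,\infty]$. Then*

$$\hat f_k(y)\to\theta_\ell\, f^*(y)\quad\text{in probability},$$

*where $\theta_0=\infty$, $\theta_\infty=1$, and otherwise $\theta_\ell>1$ solves $\ell J(\theta_\ell)=d-1$.*

This is proved in the Appendix. The constant $d-1$ counts the ways of tilting a thin plate through $y$. In the plane with $k\sim\log n$ it gives $\theta_\ell\approx6.3$, whereas the ball estimator is consistent as soon as $k\to\infty$.

**Proposition 1.** *Assume (2.2) and $k/n\to0$. The estimator is consistent at $y$ if and only if $k/\log n\to\infty$ and $f^*(y)=f(y)$. It is inconsistent wherever $f$ is twice differentiable and $S$ has a positive eigenvalue.*

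*Proof:* Apply Theorem 1 along subsequences. For the last claim, a Taylor expansion gives $\bar f(H)>f(y)$ when $HB$ is a short segment along the corresponding eigenvector. ∎

**Example.** For the standard normal density,

$$\tfrac12\{f(y+z)+f(y-z)\}=f(y)\,e^{-|z|^2/2}\cosh(y^Tz).$$

If $|y|\le1$, this is less than $f(y)$ for every $z\ne0$. If $|y|>1$, then $S=f(y)(yy^T-I)$ has a positive eigenvalue. The set of consistency is therefore the closed unit ball. Its complement is precisely the saddle-shaped region that Terrell and Scott found to be negligible for the best nonrandom windows. A segment from $y$ through the origin shows that $f^*(y)\ge c/|y|$ for large $|y|$, so the limit is not even square integrable.

**3. Concave Points.**

3.1. *Asymptotic Errors.* We need a strict form of the consistency condition.

**Definition 1.** *A point $y$ is* regular *if $f(y)>0$, $f$ is twice differentiable at $y$, $S$ is negative definite, and $\bar f(H)<f(y)$ for every singular $H\ne0$.*

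For the standard normal density the regular points are those with $|y|<1$. For a twice continuously differentiable density satisfying (2.2), all points near a nondegenerate global maximum are regular: local concavity handles small $H$, and uniform continuity handles the rest.

The amount of smoothing is measured by

$$t_n=\beta\,k^{1/2}\Big(\frac kn\Big)^{2/d},\qquad \beta=\frac{d\,|\det S|^{1/d}}{2(d+2)\,V_d^{2/d}\,f(y)^{1+2/d}}. \tag{3.1}$$

This is the asymptotic ratio of absolute bias to standard deviation for the best nonrandom ellipsoid of volume $k/(nf(y))$. Let $W$ be the continuous centered Gaussian field on $\mathcal T$ with covariance

$$\rho(A,A')=\operatorname{vol}(AB\cap A'B)/V_d.$$

Put $q(A)=\operatorname{tr}(AA^T)/d$, which is at least 1, and

$$Z_t=\sup_{A\in\mathcal T}\{W(A)-t\,q(A)\}. \tag{3.2}$$

The law of $Z_t$ depends only on $d$ and $t$.

**Theorem 2.** *Assume (2.2), and let $y$ be regular. Let $k/n\to0$ and $k/\log n\to\infty$, and put $D_n=\sqrt k\,\{\hat f_k(y)/f(y)-1\}$.*

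*(a) If $t_n\to0$, then $D_n/\sqrt{d(d-1)\log(1/t_n)}\to1$ in probability.*

*(b) If $t_n\to t\in(0,\infty)$, then $D_n\to Z_t$ in distribution, with convergence of the first two moments.*

*(c) If $t_n\to\infty$, then $D_n/t_n\to-1$ in probability, and the selected shape converges in probability to that of $\{z:-z^TSz\le1\}$.*

The proof is in the Appendix. Undersmoothing does not make the bias negligible, because the search then ranges over more shapes and finds a spurious cluster. Oversmoothing reveals the optimal shape. Among these sequences, only $k$ of order $n^{4/(d+4)}$ gives an error of order $n^{-2/(d+4)}$.

3.2. *Comparison with the Best Nonrandom Ellipsoid.* Put $p=d/(d+4)$, so that $k=(t_n/\beta)^{2p}n^{1-p}$. The balloon estimator with uniform kernel, volume $k/(nf(y))$ and optimal shape has asymptotic mean squared error $f(y)^2(1+t_n^2)/k$. Minimizing, as in Proposition 6 of Terrell and Scott (1992), we get

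$$\mathrm{AMSE}^*=f(y)^2\beta^{2p}\,n^{-4/(d+4)}\,p^{-p}(1-p)^{p-1}. \tag{3.3}$$

For the least volume estimator, Theorem 2(b) replaces $1+t^2$ by $EZ_t^2$. One might expect to pay for not knowing the shape. But taking a supremum raises the mean in (3.2), against the drift, and does not raise the variance.

**Theorem 3.** *The equation $EZ_t=0$ has a unique root $t_0=t_0(d)>0$. Assume (2.2), let $y$ be regular, and choose $k$ so that $t_n\to t_0$. Then*

$$\frac{\mathrm{AMSE}^*}{E\{\hat f_k(y)-f(y)\}^2}\to\mathcal E_d=\frac{p^{-p}(1-p)^{p-1}\,t_0^{2p}}{\operatorname{Var}Z_{t_0}}.$$

*Moreover $\mathcal E_d\ge\pi^2/8$ for every $d\ge2$, and*

$$\liminf_{d\to\infty}\frac{\mathcal E_d}{d^2\log d}\ge\frac12.$$

The proof, in the Appendix, shows that $\operatorname{Var}Z_t\le1$ and

$$t_0\ge\frac{\pi/\sqrt8}{1+2(\sqrt2-1)/d}. \tag{3.4}$$

Table 1 gives the resulting bounds in low dimensions. The Epanechnikov kernel multiplies (3.3) by $4^{-p}(1+p)^{1+p}$, which exceeds $0.91$. So the least volume estimator beats that benchmark too, in every dimension.

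| Dimension | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Lower bound for $\mathcal E_d$ | 1.60 | 1.75 | 1.84 | 1.88 | 1.90 |

Table 1. Efficiency of the least volume estimator, with $t_n\to t_0$, relative to the best nonrandom shrinking ellipsoid at a regular point.

3.3. *Choosing the Number of Neighbors.* When $k$ is too small the selected shape is determined by noise, and when $k$ is too large it is determined by $f$. The change occurs at the best order of $k$. This suggests a rule that has no univariate counterpart.

Split the sample into halves of size $\lfloor n/2\rfloor$. For each power of two $k\ge(\log n)^2$, find the ellipsoid of least volume in each half. Say that the halves *agree* if, when these ellipsoids are scaled to equal volume, each lies inside the other enlarged by the factor $e$. Let $\hat k$ be the first $k$ at which they agree, or $n$ if there is none. The rule is affine invariant.

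**Theorem 4.** *For each $\alpha>0$ there is a constant $C$, depending only on $d$ and $\alpha$, such that for every $f$ satisfying (2.2) and every regular point $y$,*

$$\limsup_{n\to\infty}P\Big\{|\hat f_{\hat k}(y)-f(y)|>C\sqrt{\mathrm{AMSE}^*}\Big\}\le\alpha.$$

Thus the order of (3.3), including its dependence on the determinant, is attained without estimating any derivative.

**4. Limited Eccentricity.** The trouble in Section 2 comes from long ellipsoids. Let $\hat f_{k,\lambda}$ be defined as in (1.1), admitting only ellipsoids whose longest axis is at most $\lambda$ times the shortest. A slowly growing cap makes the results at concave points purely local.

**Proposition 2.** *Let $f$ be any density that is positive and twice differentiable at $y$, with $S$ negative definite. If $t_n\to t\in(0,\infty)$, $\lambda_n\to\infty$ and $\lambda_n^{d-1}k/n\to0$, then the conclusion of Theorem 2(b) holds for $\hat f_{k,\lambda_n}$.*

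The cap must grow if every shape is eventually to be admitted. However slowly it does so, something is lost.

**Theorem 5.** *Let $k\to\infty$ and $k/n\to0$.*

*(a) If $\lambda_n$ is bounded, then for every density $f$, $\hat f_{k,\lambda_n}(y)\to f(y)$ in probability at almost every $y$.*

*(b) If $\lambda_n$ is unbounded, there are a density on the unit cube taking only two positive values, a subsequence of sample sizes, and a subset of the cube of volume at least $0.9$, at each point of which $P\{\hat f_{k,\lambda_n}(y)\ge2f(y)\}\to1$ along the subsequence.*

Both results are proved in the Appendix. Part (b) is a statistical form of the classical failure of rotated rectangles to differentiate integrals (Busemann and Feller, 1934).

**5. Discussion.** The least volume rule selects the window with the largest apparent density. At a regular point every sufficiently thin window is biased downward, so the rule seeks the least biased one, and its optimism offsets what remains. At a saddle-shaped point it seeks an upward bias, and finds one that does not vanish.

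The gain in Theorem 3 should be read with the same caution as the benchmark (3.3). It is asymptotic at a fixed density and point, and it uses a value of $k$ that depends on $f$. Such gains are of the kind discussed by Brown, Low and Zhao (1997), and are not minimax improvements. Theorem 4 finds the right order of $k$ but not the constant. We do not claim that our bounds for $\mathcal E_d$ are sharp, and we have not studied computation or small samples.

## APPENDIX

Put $y=0$ and let $N(E)$ be the number of observations in $E$. The letters $C,c$ denote positive constants that may change from line to line. If $V_dh^d=k/(na)$, then

$$\hat f_k\ge a\iff N(hAB)\ge k\text{ for some }A\in\mathcal T,\qquad EN(hAB)=k\bar f(hA)/a. \tag{A.1}$$

Under (2.2), $\bar f$ is continuous. Since $P(|HU|\le\|H\|^{1/2})\le C\|H\|^{-1/2}$, there is $\eta'>0$ with

$$\bar f(H)\le C(1+\|H\|)^{-\eta'}. \tag{A.2}$$

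Chernoff's bounds for a binomial count with mean $\mu$ are

$$P(N\ge k)\le(e\mu/k)^k,\qquad P(N\ge k)\le e^{-kJ(k/\mu)}\quad(\mu\le k). \tag{A.3}$$

We also use an elementary fact. If two sets lie in a ball of radius $r$, and in slabs of half-width $\omega$ whose normals make an angle $\alpha\le\pi/2$, then

$$\text{their intersection has volume at most } Cr^{d-2}\omega^2/\alpha. \tag{A.4}$$

Give $\mathcal T$ the left invariant metric $\Delta(A,A')=\log\max(\|A^{-1}A'\|,\|A'^{-1}A\|)$. If $\Delta(A,A')\le\epsilon$, then $AB\subset e^\epsilon A'B$.

**Lemma 1.** *For $0<\epsilon\le1$ there is an $\epsilon$-net of $\mathcal T$ having at most $C_\epsilon R^{d(d-1)}(\log R)^{d-1}$ members of norm at most $R$, for all $R\ge2$.*

*Proof:* Write $A=\operatorname{diag}(g_1,\dots,g_d)\,T$, where $T$ has unit diagonal. The measure $\prod_{i<d}(dg_i/g_i)\prod_{i>j}dT_{ij}$ is left invariant. If $\|A\|\le R$, then $R^{1-d}\le g_i\le R$ and $|T_{ij}|\le R/g_i$. Since

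$$\prod_i(2R/g_i)^{i-1}\le\prod_i(2R/g_i)^{d-1}=(2R)^{d(d-1)},$$

these matrices have measure at most $CR^{d(d-1)}(\log R)^{d-1}$. Take a maximal $\epsilon$-separated set. The open balls of radius $\epsilon/2$ about its members are disjoint and have equal positive measure, which gives the count. ∎

**Lemma 2.** *Let $E_1,\dots,E_m$ satisfy $EN(E_i)\ge\mu$ and $EN(E_i\cap E_j)\le\nu$ for $i\ne j$. Let $0<\mu<\kappa\le n/2$ and $0<w\le\kappa$. Then*

$$P\Big\{\max_iN(E_i)\ge\kappa-w\Big\}\ge\frac{(1-2e^{-w^2/(3\kappa)})_+^2}{\exp\{4\nu(\kappa/\mu-1)^2\}+e^\Lambda/m},$$

*where $\Lambda=\kappa J(\kappa/\mu)+w\log(\kappa/\mu)+2(\kappa-\mu+w)^2/n$.*

*Proof:* Shrink the sets so that each count $N_i=N(E_i)$ has mean exactly $\mu$. With $g=(\kappa/\mu-1)/(1-\mu/n)$ and observations $x_l$, let

$$L_i=\prod_{l=1}^n\big[1+g\{1_{E_i}(x_l)-\mu/n\}\big]=\Big(\frac\kappa\mu\Big)^{N_i}\Big(1-\frac{\kappa-\mu}{n-\mu}\Big)^{n-N_i}.$$

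Under the law $L_i\,dP$, the count $N_i$ is binomial with mean $\kappa$. So $G=m^{-1}\sum_iL_i1\{|N_i-\kappa|\le w\}$ has $EG\ge1-2e^{-w^2/(3\kappa)}$. The product form gives $EL_iL_j\le e^{g^2\nu}$ for $i\ne j$. The second form gives $L_i\le e^\Lambda$ when $N_i\le\kappa+w$. Hence $EG^2\le e^{g^2\nu}+e^\Lambda/m$. Now use $P(G>0)\ge(EG)^2/EG^2$. ∎

PROOF OF THEOREM 1. *Upper bound.* Let $\ell>0$ and $\theta>\theta'>\theta_\ell$, and take $a=\theta f^*$ in (A.1). By continuity and (A.2), the supremum of $\bar f$ over $|\det H|\le v$ decreases to $f^*$ as $v\to0$. So for small $\epsilon$ and large $n$, all the ellipsoids $e^\epsilon hA'B$, with $A'$ in the $\epsilon$-net, have mean count at most $k/\theta'$. Every $hAB$ lies in one of them.

Fix $R_0$. Since $h^{-d}\le Cn$, at most $n^{d-1+o(1)}$ members of the net have $\|hA'\|\le R_0$. By (A.3), the chance that one of these ellipsoids holds $k$ observations is at most

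$$n^{d-1+o(1)}e^{-kJ(\theta')}\to0.$$

For the other members use (A.2) and the first bound in (A.3). Their contribution is at most

$$C\sum_{i\ge0}(2^iR_0/h)^{d^2}\{C(2^iR_0)^{-\eta'}\}^k\le C R_0^{d^2}n^d\,(CR_0^{-\eta'})^k$$

for large $k$. This tends to zero if $R_0$ is large enough, because $k\ge c\log n$.

*Lower bound.* Averages arbitrarily near $f^*$ are attained by symmetric nonnegative definite matrices $H_0$ of rank $d-1$. Let $\xi$ be a unit null vector of $H_0$, and thicken it to $H=H_0+\omega\xi\xi^T$, choosing $\omega$ so that $HB$ has volume $k/(na)$. Then $\bar f(H)\to\bar f(H_0)$. If $\ell=\infty$ and $a<\bar f(H_0)$, Chebyshev's inequality shows that $N(HB)\ge k$ with probability tending to one.

Now let $\ell<\infty$, $1<\theta<\theta'<\theta_\ell$ and $a=\theta f^*$. Choose $H_0$ with $\bar f(H_0)>a/\theta'$, and choose $\epsilon>0$ with $\ell J(\theta')<(1-\epsilon)(d-1)$. Here $\omega=n^{-1+o(1)}$. For all rotations $O$ in a fixed neighborhood of the identity, and large $n$, the ellipsoid $OHB$ has mean count at least $\mu=k/\theta'$. We can select

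$$m=n^{(1-\epsilon)(d-1)+o(1)}$$

of these rotations so that the normals $O\xi$ make angles of at least $\omega^{1-\epsilon}$. By (A.4) we may take $\nu=Cn\omega^{1+\epsilon}=n^{-\epsilon+o(1)}$.

Apply Lemma 2 with $w=(\log n)^{2/3}$ and $\kappa=k+w$. We have $w^2/\kappa\to\infty$, $\nu(\kappa/\mu)^2\to0$, and $\Lambda=\{\ell J(\theta')+o(1)\}\log n$, so $e^\Lambda/m\to0$. Therefore $P(\hat f_k\ge a)\to1$. ∎

PROOF OF THEOREM 2. After a linear change of variables of determinant one, $S=-\sigma I$. Since $EUU^T=I/(d+2)$,

$$b(H):=1-\frac{\bar f(H)}{f(0)}=\{\gamma+o(1)\}\frac{\operatorname{tr}(HH^T)}d\quad(H\to0),\qquad\gamma=\frac{d\sigma}{2(d+2)f(0)}.$$

Fix $r_0>0$ so that this approximation is correct within a factor of two for $\|H\|\le r_0$, and so that $f\le2f(0)$ on $e^2r_0B$. Call $HB$ *short* if $\|H\|\le r_0$, and *long* otherwise. For real $x>-\sqrt k$ put

$$\theta=1+x/\sqrt k,\qquad V_dh_\theta^d=\frac k{n\theta f(0)},\qquad Y(A)=\frac{N(h_\theta AB)-EN(h_\theta AB)}{\sqrt k}.$$

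Then $t_n=\gamma\sqrt k\,h_1^2$. By (A.1), $D_n\ge x$ exactly when some $h_\theta AB$ holds $k$ observations, that is, when some $A$ satisfies

$$\theta Y(A)\ge x+\sqrt k\,b(h_\theta A). \tag{A.5}$$

*Long ellipsoids.* By regularity, continuity and (A.2), the supremum of $\bar f(H)$ over singular $H$ with $\|H\|\ge r_0/e$ is less than $f(0)$. Repeat the upper bound of Theorem 1 with this supremum in place of $f^*$. It gives a $\theta_1<1$ such that, with probability at least $1-e^{-ck}$, no long ellipsoid of volume at most $V_dh_{\theta_1}^d$ holds $k$ observations. We may therefore discard long ellipsoids whenever $\theta\ge\theta_1$.

*Short ellipsoids.* Let $\frac12\le\theta\le2$. In this step the constants depend only on $d$. A *cell* is the set of shapes $A$ within distance 1 of a given shape for which $h_\theta AB$ is short. The ellipsoids of a cell lie in a common set with mean count at most $Ck$, and each has mean count at most $k/\theta$.

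Ellipsoids form a Vapnik–Chervonenkis class. Hence $Q=\sup|N-EN|$, taken over a cell, has $EQ\le C\sqrt k$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Bousquet's (2002) inequality gives $P(Q\ge EQ+r)\le\exp\{-r^2/(2k/\theta+4EQ+r)\}$. Thus

$$P\Big\{\sup_{\rm cell}|Y|\ge C+s\Big\}\le\exp\Big\{-\frac{s^2}{2/\theta+C(1+s)/\sqrt k}\Big\}. \tag{A.6}$$

For $s\le C\sqrt k$, the only range needed, this is at most $e^{-cs^2}$. Short ellipsoids satisfy $\sqrt k\,b(h_\theta A)\ge c_1t_n\|A\|^2$. Summing (A.6) over the cells of Lemma 1, we find for $R\ge1$ that the chance that (A.5) holds for a short ellipsoid with $\|A\|\ge R$ is at most

$$C\sum_{i\ge0}(2^iR)^{d^2}\exp\{-c\,(x+c_1t_n4^iR^2-C)_+^2\}. \tag{A.7}$$

Every shape has $\|A\|\ge1$.

*Part (b).* Fix $x$. On the compact set $\|A\|\le R$, the covariance of $Y$ converges uniformly to $\rho$, and its summands are bounded by $k^{-1/2}$. The central limit theorem for Vapnik–Chervonenkis classes changing with $n$ (van der Vaart and Wellner, 1996, Theorem 2.11.22) shows that $Y$ converges weakly to $W$ in the supremum norm. On the same set, $\sqrt k\,b(h_\theta A)\to tq(A)$ uniformly. The bound (A.7) tends to zero as $R\to\infty$, uniformly in large $n$. Therefore

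$$P(Z_t>x)\le\liminf P(D_n\ge x)\le\limsup P(D_n\ge x)\le P(Z_t\ge x).$$

Next use (A.7) with $R=1$ for the upper tail, and (A.5) and (A.6) with $A=I$ for the lower tail. They give

$$P(|D_n|>x)\le Ce^{-cx^2}+e^{-c'k},\qquad0\le x\le\sqrt k/2, \tag{A.8}$$

where $C$ and $c$ depend only on $d$ and on positive upper and lower bounds for $t_n$. In particular $Z_t$ is finite.

For the far tail, sum the first bound in (A.3) over the whole 1-net, using (A.2). There is a constant $\theta_2$ such that, for large $n$ and all $\theta\ge\theta_2$,

$$P\{\hat f_k\ge\theta f(0)\}\le C(n\theta)^d(C/\theta)^k\le\theta^{-k/2}.$$

Together with (A.8) and $D_n\ge-\sqrt k$, this bounds $E|D_n|^3$. The first two moments therefore converge.

*Part (a).* Put $u^2=d(d-1)\log(1/t_n)$. Then $u\to\infty$ and $u^2=O(\log n)=o(k)$. Fix $0<\epsilon<1$.

First take $x=(1+\epsilon)u$ and $R^2=Lu/t_n$. If $L$ is a large constant, (A.7) tends to zero. The shapes with $\|A\|\le R$ are covered by $\exp\{(1+o(1))u^2/2\}$ cells, by Lemma 1. By (A.6), each cell contains a solution of (A.5) with probability at most $\exp\{-(1+\epsilon+o(1))^2u^2/2\}$. Hence $P(D_n\ge x)\to0$.

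Next take $x=(1-\epsilon)u$ and $R=t_n^{-1/2}$. Consider plates with $d-1$ semiaxes $h_\theta R$ and one semiaxis $h_\theta R^{1-d}$. They are short for large $k$, and have $\sqrt k\,b\le2$. So their mean counts are at least $\mu=k-(x+2)\sqrt k$. We can select

$$m\ge cR^{d(d-1)(1-\epsilon)}=c\,e^{(1-\epsilon)u^2/2}$$

plates whose normals make angles of at least $R^{-d(1-\epsilon)}$. By (A.4) we may take $\nu=CkR^{-d\epsilon}$.

Apply Lemma 2 with $w=\epsilon'u\sqrt k$ and $\kappa=k+w$. Then $\nu(\kappa/\mu-1)^2\le Cu^2R^{-d\epsilon}$, and

$$\Lambda=\{1+o(1)\}\,u^2\big\{\tfrac12(1-\epsilon+\epsilon')^2+\epsilon'(1-\epsilon+\epsilon')\big\}.$$

For small $\epsilon'$ the last factor is below $(1-\epsilon)/2$. The term $o(1)$ is uniformly small when $t_n$, $u^2/k$ and $k/n$ are small. Consequently there are $c,t_*>0$, depending only on $d$ and $\epsilon$, such that

$$P\{D_n<(1-\epsilon)u\}\le t_n^c \tag{A.9}$$

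whenever $t_n\le t_*$ and $k/\log n$ and $n/k$ are large enough. This proves (a).

*Part (c).* Fix $0<\epsilon<1$ and take $x=-(1\pm\epsilon)t_n$. Then $\theta\to1$, since $t_n/\sqrt k=\gamma h_1^2\to0$. Fix $R\ge1$ with $c_1R^2\ge3$, so that (A.7) is at most $Ce^{-ct_n^2}$. On $\|A\|\le R$ we have $\sqrt k\,b(h_\theta A)=\{1+o(1)\}t_nq(A)$ uniformly. By (A.6), $\sup|Y|\le\epsilon t_n/2$ on this set except with probability $Ce^{-ct_n^2}$.

Outside these exceptional events, (A.5) has no solution for $x=-(1-\epsilon)t_n$. For $x=-(1+\epsilon)t_n$ it is solved by $A=I$, but by no shape with $q(A)\ge1+2\epsilon$. The selected ellipsoid, enlarged to this second volume, still holds $k$ observations. So, with constants depending only on $d$ and $\epsilon$,

$$P\{|D_n/t_n+1|>\epsilon\ \text{ or }\ q(\hat A)\ge1+2\epsilon\}\le Ce^{-ct_n^2}+o(1), \tag{A.10}$$

where $\hat A$ is the selected shape. Finally, $q(A)\to1$ forces $A\to I$, by the inequality of the arithmetic and geometric means. ∎

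PROOF OF THEOREM 3. By Theorem 2(b), $Z_t$ has two finite moments. Its mean is convex in $t$, and strictly decreasing to $-\infty$ because $q\ge1$. The calculation below shows that the mean is positive for small $t$, so $t_0$ exists and is unique. The formula for $\mathcal E_d$ follows from Theorem 2(b) and (3.3).

We use two facts about Gaussian families (see Boucheron, Lugosi and Massart, 2013). The variance of a supremum is at most the largest individual variance, so $\operatorname{Var}Z_t\le1$. And by the Sudakov–Fernique inequality, of two centered families the one with larger mean squared increments has the larger expected supremum. It remains to bound $t_0$ from below.

*All dimensions.* Let $r$ satisfy $\sinh r=1$. For $0\le\phi\le1$, let $E_\phi$ have semiaxes $e^{r/2}$ and $e^{-r/2}$ in the first coordinate plane, rotated through the angle $\pi\phi$, and all other semiaxes 1. Each has $q=1+2(\sqrt2-1)/d$.

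Slicing parallel to that plane shows that the covariance for $E_0$ and $E_\phi$ is the same as when $d=2$. In that case the linear map taking $E_0$ to the unit disc takes $E_\phi$ to an ellipse with semiaxes $e^{\pm s}$. The sum of the squared entries of the matrix gives $\sinh s=\sinh r\,\sin\pi\phi$. The disc and this ellipse have common area $4\arctan e^{-s}$. Hence

$$1-\rho=\frac2\pi\arctan(\sinh s)=\frac2\pi\arctan(\sin\pi\phi)\ge\frac12\sin\pi\phi\ge\frac\pi2\,\phi(1-\phi).$$

The increments of $W$ along this family thus dominate those of $\sqrt\pi$ times a Brownian bridge. The bridge has expected maximum $\sqrt{\pi/8}$. So $EZ_t\ge\pi/\sqrt8-t\{1+2(\sqrt2-1)/d\}$, which is (3.4). Using $\log(1+z)\le z$ and $4p/d=1-p$, we get

$$\log\mathcal E_d\ge-p\log p-(1-p)\log(1-p)+p\log\frac{\pi^2}8-(\sqrt2-1)(1-p).$$

The right side is concave on $[\frac13,1]$. It exceeds $0.43$ at $p=\frac13$ and equals $\log(\pi^2/8)<0.22$ at $p=1$. Hence $\mathcal E_d\ge\pi^2/8$.

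*High dimensions.* Restrict attention to shapes with unit diagonal. They form a group on which Lebesgue measure, in the $d(d-1)/2$ free entries, is left invariant. For these shapes $q(A)=1+\|A-I\|_F^2/d$, where $\|\cdot\|_F$ is the Frobenius norm.

Let $A$ have singular values $e^{s_i}$, so that $\sum s_i=0$. The set $B\cap AB$ lies in the ellipsoid $z^T\{I+(AA^T)^{-1}\}z\le2$. Therefore

$$\rho(I,A)\le\prod_i(\cosh s_i)^{-1/2}.$$

Fix $0<\epsilon<1$. If $\rho(I,A)>\epsilon$, then $\sum\log\cosh s_i<2\log(1/\epsilon)$. The ratio of $e^{2s}-1-2s$ to $\log\cosh s$ is bounded on bounded intervals. It follows that

$$\|A-I\|_F^2=\sum_i(e^{2s_i}-1-2s_i)\le r_\epsilon^2,$$

where $r_\epsilon$ does not depend on $d$.

Take a maximal subset of $\{\|A-I\|_F^2\le\epsilon d\}$ with pairwise covariances at most $\epsilon$. Left translates of $\{\|A-I\|_F\le r_\epsilon\}$ by its members cover that ball. Comparing volumes, it has

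$$m\ge(\sqrt{\epsilon d}/r_\epsilon)^{d(d-1)/2}$$

members. By comparison with independent normal variables, the expected maximum of $W$ over them is at least $\{1+o(1)\}\sqrt{2(1-\epsilon)\log m}$. All of them have $q\le1+\epsilon$, so

$$t_0\ge\{1+o(1)\}\frac{\sqrt{1-\epsilon}}{1+\epsilon}\;d\sqrt{\tfrac12\log d}.$$

Since $\mathcal E_d\ge t_0^{2p}$ and $(d^2\log d)^{1-p}\to1$, letting $\epsilon\to0$ completes the proof. ∎

PROOF OF THEOREM 4. Use the coordinates of the proof of Theorem 2. Let $t(k)$ be (3.1) for a half sample. It increases geometrically along the powers of two.

Suppose that $t(k)\le t_*$, and condition on the shape $A'$ selected by the first half. Take $x=u/2$ for the second half, with $u$ as in part (a). If the halves agree, one of three things happens in the second half:

1. $D_n<x$;
2. a long ellipsoid satisfies (A.5);
3. an ellipsoid in the cell about $A'$ satisfies (A.5).

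By (A.9), the bound for long ellipsoids, and (A.6), these have total probability at most $Ct(k)^c+e^{-c'k}$, where $C$ and $c$ depend only on $d$. Summing over the powers of two $k\ge(\log n)^2$ gives

$$P\{t(\hat k)\le t_*\}\le Ct_*^c+o(1).$$

Now consider the first $k$ with $t(k)\ge T$. Choose $\epsilon$ so that $q(A)<1+2\epsilon$ implies $\Delta(I,A)\le\frac12$. By (A.10), the halves agree at this $k$ except with probability $Ce^{-cT^2}+o(1)$.

We can thus choose $t_*$ and $T$, depending only on $d$ and $\alpha$, so that $t_*<t(\hat k)\le CT$ with probability at least $1-\alpha/2-o(1)$. Only a bounded number of values of $k$ lie in this range. For each of them $f(y)^2/k$ is at most a constant times $\mathrm{AMSE}^*$, by (3.3), and (A.8) applies to the full sample. A union bound finishes the proof. ∎

PROOF OF PROPOSITION 2. An admitted ellipsoid of volume at most $Ck/n$ has longest semiaxis at most $C(\lambda_n^{d-1}k/n)^{1/d}\to0$. So every ellipsoid occurring in the proof of Theorem 2(b) is short, and the far tail sum may be restricted to net members near short ellipsoids. Regularity and (2.2) were needed only for the other ellipsoids. Every compact set of shapes is eventually admitted, so the limit is unchanged. ∎

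PROOF OF THEOREM 5. (a) Let $y$ be a Lebesgue point of $f$, so that $\bar f(hA)\to f(y)$ as $h\to0$ for each fixed $A$. The admitted shapes lie in a compact set, which has a finite $\epsilon$-net. If $a>e^{d\epsilon}f(y)$, each of the finitely many enlarged ellipsoids $e^\epsilon hA'B$ in (A.1) eventually has mean count at most $(1-c)k$. If $0<a<f(y)$, the ball $hB$ eventually has mean count at least $(1+c)k$. Apply Chebyshev's inequality in both cases.

(b) There is a null set $F\subset\mathbb R^d$ such that almost every $y$ lies on a line whose other points all belong to $F$. This is a Nikodym set; see Falconer (1986). We may take $F$ to be periodic under $\mathbb Z^d$. Put $\delta=2^{-d}/20$, and choose periodic open sets $O_j\supset F$, $j\ge1$, of volume at most $2^{-j}\delta$ per unit cube.

A *needle* of width $w<1$ is an ellipsoid with one semiaxis 1 and the others $w$. Let $G_j(w)$ be the set of centers of such needles that have more than three quarters of their volume in $O_j$. This set is open and periodic. For almost every $y$, the set $O_j$ contains a neighborhood of each compact part of the punctured line through $y$. Hence $y\in G_j(w)$ for all small $w$. By Fatou's lemma we can choose $w_j$ so that the complement of $G_j=G_j(w_j)$ has volume at most $2^{-j}\delta$ per unit cube.

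Choose increasing $n_j$ with $\lambda_{n_j}\ge1/w_j$. Let $s_j$ be the factor that scales a needle of width $w_j$ to volume $k_{n_j}/(2n_j)$, and take $n_j$ so large that $s_j\le1/j$. Put $O=\bigcup_js_jO_j$, and let $f=a(1+2\cdot1_O)$ on the unit cube. The part of $O$ in the cube has volume at most $2^d\delta=0.05$, so the normalizing constant satisfies $0.9<a\le1$.

The interior points of the cube that lie outside $O$ and in every $s_jG_j$ form a set of volume at least $1-2^{d+1}\delta=0.9$. At such a point $f(y)=a$. For large $j$, the point is the center of an admitted scaled needle, inside the cube, on which $f$ averages at least $2.5a>2.25$. The mean count of this needle exceeds $1.125\,k_{n_j}$. So, with probability tending to one, it holds $k_{n_j}$ observations, and the estimate is at least $2\ge2f(y)$. ∎
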